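# When Does the Masking Sinkhorn Divergence Certify Accurate Imputation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative imputation models are trained to match distributions, but they are judged by their error on individual rows. We ask when the masking Sinkhorn (MS) divergence of Wu et al. links the two. Let the data lie in $[0,1]^d$, let each entry be observed independently with probability $q$, and let $\lambda\ge2$ be the entropic parameter. We bound the error of every imputer by three quantities: its error on the observed entries, the square root of its MS divergence, and the Bayes error of denoising the data under Gaussian noise of variance $\sigma^2=\lambda/q^2$. Per feature, the bound is free of $d$, and none of its three coefficients can be improved in order. A guarantee of this form holds whenever $4q^2\sigma^2>\lambda+2$, and it fails whenever $4q^2\sigma^2<\lambda$. Without masks, we obtain a comparison between the Wasserstein distance and the Sinkhorn divergence whose critical variance is exactly $\lambda/4$.

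## I. Introduction

Many imputation methods make the completed data resemble the observed data in distribution [1]–[4]. The system SCIS of Wu et al. [1] measures this resemblance by the MS divergence, which is the Sinkhorn divergence between masked, zero-filled distributions. It then reports the squared error on held-out entries. It is natural to ask whether a small value of the first quantity forces a small value of the second.

There are two obstacles. First, a small MS divergence need not mean that the complete distributions are close. One dataset in [1] has 424 features and a missing rate above 80%, and independent masks at that rate essentially never leave a complete row. Moreover, [1] takes $\lambda=130$, where the general bounds on the entropic bias exceed the squared diameter of the data. Second, equality of distributions need not mean that rows are accurate. An imputer may turn each incomplete row into a realistic but different record.

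In this paper, we show that a single property of the data removes both obstacles, namely that a row can be recovered after Gaussian noise is added to it. Our contributions are the following.

- We prove a dimension-free accuracy guarantee for arbitrary data distributions and arbitrary imputers.
- We locate the critical noise variance between $\lambda/(4q^2)$ and $(\lambda+2)/(4q^2)$ when $\lambda\ge2$. Below this range, filling in pure noise can have exponentially small MS divergence on data that can be denoised almost perfectly.
- We show that each term of the guarantee is needed, and that the denoising error cannot be replaced by the Bayes imputation error.

Section II gives the background, and Section III states the guarantee. Sections IV and V prove its two halves. Section VI establishes sharpness, and Section VII concludes.

## II. Background

### A. Existing Guarantees

*Distribution matching.* AmbientGAN [5] and MisGAN [3] give conditions under which the masked law identifies the complete law. Ohayon et al. [6] prove that, for a deterministic degradation, a restorer that is consistent with its input and has the correct output law is the posterior sampler. This fails for random masks (Proposition 4). Jalal et al. [7] prove instance-optimal recovery from an approximate prior, for posterior sampling with Gaussian measurements. Wang and Shahrampour [8] analyze distribution matching as a regularizer for learned imputers. Our bound concerns every imputer with a small loss.

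*Entropic bias.* Feydy et al. [9] prove that the Sinkhorn divergence is positive definite, and Genevay et al. [10] bound the gap between regularized and unregularized transport. The closest result we know is due to Feng [11, Thm. 6.4]. In its own normalization, it reads
$$2S_\varepsilon\ge(1-1/\theta)W_2^2-\varepsilon d\log(2\theta),\qquad \theta>1.$$
Its additive term is of order $\varepsilon d$ whatever the data. We replace that term by a denoising error of just one of the two laws, which can be exponentially small, and we allow masks.

*Other connections.* Bleistein et al. [12] show that zero filling rescales the inner product in the expected transport cost, which explains the factor $q^2$ below. Entropic transport with a Gaussian marginal is related to rate-distortion and denoising integrals in [13], [14].

### B. Problem Definition

A row $X$ has law $\mu$ on $[0,1]^d$. A *mask* is a vector of $d$ independent Bernoulli($q$) variables, where $0<q\le1$. The row is observed through a mask $M$ independent of $X$, and $T\mu$ denotes the law of $M\odot X$. We write $I$ for mutual information and $W_2$ for the quadratic Wasserstein distance.

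**Definition 1 (Imputation errors).** An imputer produces a reconstruction $\bar X\in[0,1]^d$ with law $\nu$. Its errors on the observed and missing entries are
$$\mathrm{Fit}=\mathbb E|M\odot(\bar X-X)|^2,\qquad \mathrm{Err}=\mathbb E|(1-M)\odot(\bar X-X)|^2 .$$

Our upper bounds allow $\bar X$ to depend on $(X,M)$ in any way. Our counterexamples use only $M$, $M\odot X$ and private randomness.

**Definition 2 (MS divergence).** For $\lambda>0$, let
$$\Lambda_\lambda(\alpha,\beta)=\inf_{A\sim\alpha,\,B\sim\beta}\Big\{I(A;B)+\tfrac1\lambda\mathbb E|A-B|^2\Big\},\qquad \Lambda_\lambda(\alpha)=\Lambda_\lambda(\alpha,\alpha),$$
$$S_\lambda(\alpha,\beta)=\lambda\big[\Lambda_\lambda(\alpha,\beta)-\tfrac12\Lambda_\lambda(\alpha)-\tfrac12\Lambda_\lambda(\beta)\big].$$
The MS divergence is $S=S_\lambda(T\mu,T\nu)$.

Up to a factor 2, this is the population form of the product-measure definition in [1], in which the reconstruction receives an independent mask. The discrete cost matrix in [1] instead reuses each row's own mask. That variant sees $\bar X$ only through $M\odot\bar X$, so it cannot constrain the imputed values.

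**Definition 3 (Denoising error).** With $\xi\sim\mathcal N(0,\mathrm{Id})$ independent of $X$, let
$$V_\sigma=\mathbb E\big|X-\mathbb E[X\mid X+\sigma\xi]\big|^2,\qquad I_\sigma=I(X;X+\sigma\xi).$$

We use the following standard facts. All transported laws have compact support.

- **(F1)** The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ for bounded $f$. In particular,
$$\Lambda_\lambda(\alpha,\beta)\ge\int f\,d\alpha+\int g\,d\beta-\log\iint e^{f(x)+g(y)-|x-y|^2/\lambda}\,d\alpha\,d\beta .$$
- **(F2)** There are continuous potentials $f,g$ such that $e^{f(x)+g(y)-|x-y|^2/\lambda}$ integrates to 1 in either variable, for every value of the other. This function is the density of the optimal coupling, and $\Lambda_\lambda(\alpha,\beta)=\int f\,d\alpha+\int g\,d\beta$. If $\alpha=\beta$, one may take $f=g$, the *self-potential* [9]. It follows that $\Lambda_\lambda$ is additive over product laws.
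- **(F3)** We have $S_\lambda\ge0$, and $\alpha\mapsto\Lambda_\lambda(\alpha)$ is concave [9].
- **(F4)** Put $v=1/4$ if $q<1$, and $v=0$ if $q=1$. By Hoeffding's lemma, a Bernoulli($q$) variable $m$ satisfies $\mathbb Ee^{\theta(m-q)}\le e^{v\theta^2/2}$.

## III. Overview of the Guarantee

**Theorem 1.** (a) Let $\lambda\ge2$ and $\sigma=\sqrt\lambda/q$. There is an absolute constant $C$ such that all laws $\mu,\nu$ on $[0,1]^d$ satisfy
$$W_2^2(\mu,\nu)\le C\big(V_\sigma+\sigma\sqrt{dS}\big),\tag{1}$$
and every imputer satisfies
$$\mathrm{Err}\le\frac Cq\big(\mathrm{Fit}+V_\sigma+\sigma\sqrt{dS}\big).\tag{2}$$
(b) For every $\lambda>0$, both inequalities hold with a constant $C=C(q,\lambda,\sigma)$ whenever
$$4q^2\sigma^2>\max\{\lambda+8v,\ 16v\}.\tag{3}$$

If the errors and the divergence are measured per feature, $d$ disappears from (1) and (2). The term $V_\sigma$ depends only on the data. For example, if $X$ has mean squared distance $\tau$ from a $k$-dimensional affine subspace, projecting the noisy row onto that subspace gives $V_\sigma\le\tau+k\sigma^2$.

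Theorem 1 also bears on the sample size module of [1]. That module controls $\mathcal D^2=\mathbb E|M\odot(\bar X_\star-\bar X_N)|^2$, the difference on *observed* entries between models trained on a subsample and on all rows. Since $\mathrm{Fit}_\star\le2\,\mathrm{Fit}_N+2\mathcal D^2$, inequality (2) turns this control, together with the smaller model's MS divergence, into a bound on its *missing* entries.

The proof has two parts. *Row recovery* bounds $\mathrm{Err}$ in terms of $W_2(\mu,\nu)$. *Distribution recovery* bounds $W_2(\mu,\nu)$ in terms of $S$.

## IV. Row Recovery

Let $X^\circ\sim\mu$ be defined on any probability space. A *resample* of $X^\circ$ is a draw $Z$ from the posterior law of $X^\circ$ given $X^\circ+\sigma\xi$, where both $\xi$ and the draw use fresh randomness. Then
$$Z\sim\mu,\qquad \mathbb E|Z-X^\circ|^2=2V_\sigma,\qquad I(Z;\Omega)\le I_\sigma\tag{4}$$
for every variable $\Omega$ on the original space. The last bound is data processing. A related resampling appears in [11].

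We first show that any variable close to $Z$ uses up almost all of this information.

**Lemma 1.** Let $Z\sim\mu$, and let $Y$ be bounded and jointly distributed with $Z$.

(a) $I_\sigma\le I(Z;Y)+\mathbb E|Z-Y|^2/(2\sigma^2)$.

(b) If also $Y\sim\mu$, then $I_\sigma\le I(Z;Y)+\mathbb E|Z-Y|^2/(4\sigma^2)$.

*Proof.* Part (a) is standard. With new independent noise $\xi$, we have $I_\sigma\le I(Z;Y)+I(Z;Z+\sigma\xi\mid Y)$. The last term is at most the expected KL divergence from $\mathcal N(Z,\sigma^2\mathrm{Id})$ to $\mathcal N(Y,\sigma^2\mathrm{Id})$.

For (b), we use Bargmann's representation of the Gaussian kernel [15]. Rescale so that $\sigma=1$. The claim becomes $I_1\le\Lambda_4(\mu)$. Let $u$ be the self-potential of $\mu$ for $\lambda=4$, and define the entire function
$$F(z)=\int e^{u(y)-|y|^2/4+z\cdot y/2}\,d\mu(y),\qquad z\in\mathbb C^d .$$
By (F2), $F(x)=e^{|x|^2/4-u(x)}$ for real $x$.

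Let $\zeta=\xi+i\xi'$ with $\xi,\xi'$ independent standard Gaussian vectors, and let $\gamma$ be its law. Since $\mathbb Ee^{\zeta\cdot y/2+\bar\zeta\cdot y'/2}=e^{y\cdot y'/2}$, we get
$$\mathbb E|F(\zeta)|^2=\iint e^{u(y)+u(y')-|y-y'|^2/4}\,d\mu\,d\mu=1 .$$
Hence $Q=|F|^2\gamma$ is a probability measure.

The law $\gamma$ is invariant under $\zeta\mapsto e^{i\theta}\zeta$, and $\log|F|$ is subharmonic on complex lines. Therefore $\mathbb E\log|F(x+\zeta)|\ge\log F(x)$, and
$$\mathrm{KL}\big(\mathrm{law}(x+\zeta)\,\|\,Q\big)=\tfrac12|x|^2-\mathbb E\log|F(x+\zeta)|^2\le2u(x).$$
The average of the left side over $x\sim\mu$ is at least $I(X;X+\zeta)=I_1$. The average of the right side is $\Lambda_4(\mu)$. ∎

As a result, little information remains with which $Z$ could adapt to a mask. The next lemma exploits this by a decoupling argument of the kind used in [16].

**Lemma 2.** Let $Y$ be bounded, and let $N$ be a mask independent of $Y$. Let $X^\circ\sim\mu$ be coupled with $(Y,N)$ in any way, and let $Z$ be a resample of $X^\circ$. If $h$ is measurable and $|h(z,y)|\le|z-y|$, then
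$$\mathbb E\langle N-q\mathbf 1,h(Z,Y)\rangle\le\frac{\sqrt v}{\sigma}\,\mathbb E|Z-Y|^2 .$$

*Proof.* By independence, (4) and Lemma 1(a),
$$\mathrm{KL}(P_{ZYN}\|P_{ZY}\otimes P_N)=I(Z;Y,N)-I(Z;Y)\le\frac{\mathbb E|Z-Y|^2}{2\sigma^2}.$$
Apply (F1) to $f=\theta\langle N-q\mathbf 1,h\rangle-v\theta^2|Z-Y|^2/2$ with $\theta>0$. By (F4), $e^f$ has mean at most 1 under the product law. Thus
$$\mathbb E\langle N-q\mathbf 1,h\rangle\le\Big(\frac{v\theta}2+\frac1{2\sigma^2\theta}\Big)\mathbb E|Z-Y|^2 .$$
Take the infimum over $\theta$. ∎

**Proposition 1.** If $q^2\sigma^2\ge4v$, then
$$\mathrm{Err}\le\frac{20}q\big(\mathrm{Fit}+W_2^2(\mu,\nu)+V_\sigma\big).$$

*Proof.* Write $\|\cdot\|$ for the $L^2$ norm. Adjoin $X^\circ\sim\mu$ with $\|X^\circ-\bar X\|=W_2(\mu,\nu)$, and let $Z$ be its resample. Then $\|Z-\bar X\|\le W_2+\sqrt{2V_\sigma}$.

Apply Lemma 2 with $(Y,N)=(X,M)$ and $h_j=-(Z_j-X_j)^2$. Since $\sqrt v/\sigma\le q/2$, it gives
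$$\tfrac q2\|Z-X\|^2\le\|M\odot(Z-X)\|^2\le\big(\sqrt{\mathrm{Fit}}+\|Z-\bar X\|\big)^2 .$$
Consequently,
$$\sqrt q\,\|\bar X-X\|\le\sqrt{2\,\mathrm{Fit}}+(1+\sqrt2)\big(W_2+\sqrt{2V_\sigma}\big).$$
Cauchy–Schwarz finishes the proof, because $2+3(1+\sqrt2)^2<20$. ∎

## V. Distribution Recovery

The three terms in $S$ are typically of order $d$, and we know nothing about $\nu$. Estimating them separately would lose their cancellation. We therefore perturb the masked data slightly and compare the resulting transport problems.

### A. Two Kernel Estimates

Let $\psi_x^\lambda$ be the square root of the density of $\mathcal N(x,\frac\lambda8\mathrm{Id})$. For $\bar\lambda=(\lambda_1+\lambda_2)/2$, a Gaussian integral gives
$$\int\psi_x^{\lambda_1}\psi_y^{\lambda_2}=\Big(\frac{\sqrt{\lambda_1\lambda_2}}{\bar\lambda}\Big)^{d/2}e^{-|x-y|^2/\bar\lambda}.\tag{5}$$
The first estimate extends the positivity theorem of [9], which is the case $\lambda_1=\lambda_2$.

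**Lemma 3.** For all $\alpha,\beta$,
$$\Lambda_{\bar\lambda}(\alpha,\beta)\ge\tfrac12\Lambda_{\lambda_1}(\alpha)+\tfrac12\Lambda_{\lambda_2}(\beta)-\frac d2\log\frac{\bar\lambda}{\sqrt{\lambda_1\lambda_2}}.$$

*Proof.* Let $f,g$ be the self-potentials of $\alpha$ at $\lambda_1$ and of $\beta$ at $\lambda_2$. By (5) and (F2), the functions $\int e^{f(x)}\psi_x^{\lambda_1}d\alpha(x)$ and $\int e^{g(y)}\psi_y^{\lambda_2}d\beta(y)$ are unit vectors in $L^2(\mathbb R^d)$. Their inner product is at most 1. By (5), the double integral in (F1) at $\bar\lambda$ is therefore at most $(\bar\lambda/\sqrt{\lambda_1\lambda_2})^{d/2}$. ∎

The second estimate concerns a single coordinate. For $x\in[0,1]$, let $\ell(x)$ be the minimum of $I(m;m')+x^2\,\mathbb E(m-m')^2/\lambda$ over couplings of two Bernoulli($q$) variables. Let $\pi_x$ be the optimal coupling and $u_x$ its self-potential, so that $\ell(x)=2\,\mathbb Eu_x(m)$. Put
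$$K=q^2e^{6/\lambda},\qquad \lambda'=\lambda+8v .$$

**Lemma 4.** Let $x,y\in[0,1]$.

(a) Under the coupling $(\pi_x+\pi_y)/2$,
$$I(m;m')+\frac{\mathbb E(mx-m'y)^2}\lambda\le\frac{\ell(x)+\ell(y)}2+\frac{K(x-y)^2}\lambda .$$

(b) If $m,m'$ are independent and $h\in\mathbb R$, then
$$\mathbb E\,e^{u_x(m)+u_y(m')-(mx-m'y-h)^2/\lambda}\le e^{-(q(x-y)-h)^2/\lambda'} .$$

*Proof.* (a) Let $r_x=\pi_x(1,1)$. Mutual information is convex over couplings with fixed marginals. Expanding the square, the left side therefore exceeds $(\ell(x)+\ell(y))/2$ by at most
$$\frac{x^2r_x+y^2r_y-xy(r_x+r_y)}\lambda=\frac{(x-y)(xr_x-yr_y)}\lambda .$$
It remains to show that $x\mapsto xr_x$ is $K$-Lipschitz. This is clear for $q=1$. For $q<1$, (F2) gives the odds ratio
$$\frac{r_x(1-2q+r_x)}{(q-r_x)^2}=e^{2x^2/\lambda}.$$
Logarithmic differentiation yields $0\le dr_x/dx\le4xr_x/\lambda$. Since $r_0=q^2$, the derivative of $xr_x$ lies between $0$ and $q^2e^{2/\lambda}(1+4/\lambda)\le K$.

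(b) Let $b_x=\mathbb E[e^{u_x(m)}\psi^\lambda_{mx}]$. By (5), the left side equals $\int b_x(z)b_y(z-h)\,dz$.

The product $\psi_s^\lambda\psi_t^\lambda$ is $e^{-(s-t)^2/\lambda}$ times the density of $\mathcal N(\frac{s+t}2,\frac\lambda8)$. Hence $b_x^2$ is the density of $x(m+m')/2$, with $(m,m')\sim\pi_x$, plus independent $\mathcal N(0,\lambda/8)$ noise. By convexity and (F4),
$$\int e^{\theta z}b_x(z)^2\,dz\le e^{\theta qx+\lambda'\theta^2/16}.$$
Now apply Cauchy–Schwarz with the weights $e^{\pm\theta z/2}$. With $\delta=q(x-y)-h$, the overlap is at most $e^{\theta\delta/2+\lambda'\theta^2/16}$. Choose $\theta=-4\delta/\lambda'$. ∎

### B. Removing the Masks and the Regularization

**Proposition 2.** Assume (3), and put
$$\eta_0=\frac\lambda{5q}\Big(\frac{q^2}{\lambda'}-\frac1{4\sigma^2}\Big)\in\Big(0,\frac q5\Big].$$
For every $0<\eta\le\eta_0$,
$$\Big(q-\frac{2\sqrt v}\sigma\Big)W_2^2(\mu,\nu)\le\Big(\frac K{\eta_0}+18q\Big)V_\sigma+\frac S\eta+(\lambda+2)\eta d .$$

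*Proof.* Write $\alpha=T\mu$ and $\beta=T\nu$. Construct a Markov chain
$$(X,M)\to A\to B\to(Y,N),$$
where $A=M\odot X$, the pair $(A,B)$ is optimal for $\Lambda_\lambda(\alpha,\beta)$, and $B=N\odot Y$ with $Y\sim\nu$ and $N$ a mask independent of $Y$. Let $Z$ be a resample of $X$. Then $M$ is independent of $(X,Z)$. Define
$$\Gamma=\mathbb E|Z-B|^2-\mathbb E|Z-A|^2 .$$
We first bound $\Gamma$ from below by the Wasserstein distance. We then bound it from above by $S$ plus a change in self-transport cost. Finally, we bound that change by $V_\sigma$.

*Step 1: lower bound on $\Gamma$.* Expanding the squares and using the two independence relations gives
$$\Gamma=q\,\mathbb E|Z-Y|^2-q\,\mathbb E|Z-X|^2-2\,\mathbb E\langle N-q\mathbf 1,Y\odot(Z-Y)\rangle .$$
The pair $(Z,Y)$ couples $\mu$ and $\nu$, and $q>2\sqrt v/\sigma$ by (3). Lemma 2 and (4) thus yield
$$\Gamma\ge\Big(q-\frac{2\sqrt v}\sigma\Big)W_2^2(\mu,\nu)-2qV_\sigma .\tag{6}$$

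*Step 2: perturbing the masked data.* Let $\tilde A=(A-\eta Z)/(1-\eta)$, with law $\tilde\alpha$. We have the identity
$$|A-B|^2=(1-\eta)|\tilde A-B|^2+\eta|Z-B|^2-\frac\eta{1-\eta}|Z-A|^2 .$$
Also $|Z-A|^2\le d$, and $I(\tilde A;B)\le I(A;B)$ by the Markov property. Hence
$$\Lambda_\lambda(\alpha,\beta)\ge\Lambda_{\lambda/(1-\eta)}(\tilde\alpha,\beta)+\frac{\eta\Gamma-2\eta^2d}\lambda .$$
Apply Lemma 3 with $\lambda_1=\lambda\frac{1+\eta}{1-\eta}$ and $\lambda_2=\lambda$, so that $\bar\lambda=\lambda/(1-\eta)$. The loss in that lemma is $-\frac d4\log(1-\eta^2)\le\eta^2d$. The unknown term $\Lambda_\lambda(\beta)$ cancels against the same term in $S$, leaving
$$\Gamma\le\frac S\eta+(\lambda+2)\eta d+\frac\lambda{2\eta}\big[\Lambda_\lambda(\alpha)-\Lambda_{\lambda_1}(\tilde\alpha)\big].\tag{7}$$

*Step 3: reduction to the fixed value $\eta_0$.* Let $\omega=(X,Z,M)$. For a coupling of two copies $\omega,\omega'$, write $\Delta A=A-A'$, and similarly $\Delta X$ and $\Delta Z$. Taking the infimum over these couplings, define
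$$\Phi(s)=\inf\Big\{I(\omega;\omega')+\frac1\lambda\mathbb E\big[|\Delta A|^2-2s\langle\Delta A,\Delta Z\rangle\big]\Big\}.$$
The function $\Phi$ is concave, and $\Phi(0)\ge\Lambda_\lambda(\alpha)$ by data processing.

Any self-coupling of $\tilde\alpha$ lifts to a Markov chain $\omega\to\tilde A\to\tilde A'\to\omega'$ with the same mutual information. Moreover,
$$\frac{|\tilde A-\tilde A'|^2}{\lambda_1}=\frac{|\Delta A-\eta\Delta Z|^2}{\lambda(1-\eta^2)}\ge\frac{|\Delta A|^2-2\eta\langle\Delta A,\Delta Z\rangle}\lambda .$$
Thus $\Lambda_{\lambda_1}(\tilde\alpha)\ge\Phi(\eta)$, and concavity gives
$$\Lambda_\lambda(\alpha)-\Lambda_{\lambda_1}(\tilde\alpha)\le\frac\eta{\eta_0}\big[\Lambda_\lambda(\alpha)-\Phi(\eta_0)\big].\tag{8}$$

*Step 4: estimating the last difference.* Put $L=\sum_j\mathbb E\,\ell(X_j)$. We compare both terms with $L+I_\sigma$.

Given $(X,Z)$, draw two new masks whose $j$th entries have joint law $(\pi_{X_j}+\pi_{Z_j})/2$, independently over $j$. Applying one to $X$ and the other to $Z$ gives a self-coupling of $\alpha$. The chain rule, Lemma 4(a) and (4) show that
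$$\Lambda_\lambda(\alpha)\le L+I_\sigma+\frac{2KV_\sigma}\lambda .\tag{9}$$

Next, take any coupling $\omega,\omega'$. Since each mask is independent of its own pair $(X,Z)$, the chain rule gives
$$I(\omega;\omega')\ge I(X;X')+\mathbb E\,\mathrm{KL}\big(P_{MM'\mid X,Z,X',Z'}\,\|\,P_M\otimes P_M\big).$$
Apply (F1) to the conditional divergence, with the function
$$\sum_j\big[u_{X_j}(M_j)+u_{X'_j}(M'_j)\big]-\frac{|\Delta A-\eta_0\Delta Z|^2}\lambda .$$
The sum has mean $L$. The exponential moment factorizes over coordinates and is bounded by Lemma 4(b), with $h=\eta_0\Delta Z_j$. Hence the expression defining $\Phi(\eta_0)$ is at least
$$L+I(X;X')+\frac{\mathbb E|q\Delta X-\eta_0\Delta Z|^2}{\lambda'}-\frac{\eta_0^2\,\mathbb E|\Delta Z|^2}\lambda .$$

Let $D=\mathbb E|\Delta X|^2$. By (4), $\mathbb E|\Delta Z|^2\le2D+16V_\sigma$, and so $2\,\mathbb E\langle\Delta X,\Delta Z\rangle\le3D+16V_\sigma$. As $\eta_0\le q$ and $\lambda\le\lambda'$, the last two terms of the display total at least
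$$\frac{q^2D}{\lambda'}-\frac{q\eta_0}\lambda(5D+32V_\sigma)=\frac D{4\sigma^2}-\frac{32q\eta_0V_\sigma}\lambda .$$
Lemma 1(b) now gives
$$\Phi(\eta_0)\ge L+I_\sigma-\frac{32q\eta_0V_\sigma}\lambda .\tag{10}$$

By (8)–(10), the last term in (7) is at most $(K/\eta_0+16q)V_\sigma$. Combining this with (6) proves the proposition. ∎

*Proof of Theorem 1.* By Proposition 1, it suffices to prove (1). When $S=0$, the choices of $\eta$ below are replaced by the limit $\eta\downarrow0$.

For (b), take $\eta=\sqrt{S/d}$ if this is at most $\eta_0$. Otherwise $W_2^2\le d\le\sqrt{dS}/\eta_0$.

For (a), condition (3) holds and $\lambda'\le2\lambda$. Hence
$$\eta_0\ge q/20,\qquad K\le e^3q^2,\qquad q-2\sqrt v/\sigma\ge q/4 .$$
If $\eta=\sqrt{S/(\lambda d)}$ is at most $q/20$, Proposition 2 gives $W_2^2\le1680\,V_\sigma+12\,\sigma\sqrt{dS}$. Otherwise $\sigma\sqrt{dS}>\lambda d/20\ge d/10$, and (1) follows from $W_2^2\le d$. ∎

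## VI. Sharpness Evaluation

### A. Effect of the Noise Variance

**Theorem 2.** Suppose $4q^2\sigma^2<\lambda$. There is $c>0$ such that, for all large $d$, some laws $\mu,\nu$ on $[0,1]^d$ satisfy
$$V_\sigma+S\le e^{-cd},\qquad W_2^2(\mu,\nu)\ge cd .$$
If $q<1$, then $\nu$ is the output law of an imputer that fills the missing entries with independent noise. This imputer has $\mathrm{Fit}=0$ and $\mathrm{Err}\ge cd$.

*Proof.* We use a random table with few enough rows to be decoded under Gaussian noise, but too many for $S$ to resolve. The second property is a soft-covering argument in the spirit of [17].

*The table.* Let $P$ be uniform on $\{0,a\}$, with $a>0$ small. The law $TP$ has two atoms, so its optimal self-coupling has a density of the form
$$\kappa(s,t)=1+\theta\,(s-qa/2)(t-qa/2).$$
Its odds ratio is $e^{2a^2/\lambda}$, which gives $\theta\to2/\lambda$ as $a\to0$. Put $\chi=1+\theta q^2a^2/4$. Then $\log\chi\sim q^2a^2/(2\lambda)$, while the scalar Gaussian channel with input $P$ has mutual information $J\sim a^2/(8\sigma^2)$ [18].

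Let $p=q$ if $q<1$, and $p=0$ if $q=1$. By the hypothesis, we can fix a small $a$ and a rate $R$ with
$$\log\chi<R<\min\{J,\,(1-p)^2/8\}.$$
Since $\iint\kappa^2\,dTP\,dTP=1+O(a^4)$, we may also assume that this integral is at most $\chi$.

Let $\mu$ be the empirical law of $n=\lceil e^{Rd}\rceil$ independent rows from $P^{\otimes d}$. Obtain $\nu$ by keeping each entry with probability $p$ and otherwise redrawing it from $P$. For $q<1$, this is the stated imputer, and $\mathrm{Err}=(1-q)a^2d/2$.

*The distance is large.* Given the input row, the output entries are independent, and each differs from any fixed value with probability at least $(1-p)/2$. By Hoeffding's inequality, the output is within Hamming distance $(1-p)d/4$ of some table row with probability at most $ne^{-(1-p)^2d/8}\to0$. Hence $W_2^2\ge cd$ for every table.

*The denoising error is small.* For rates $R<J$, the average decoding error of a random code is exponentially small [19]. Therefore $\mathbb EV_\sigma$ is exponentially small, where expectations are now over the table.

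*The divergence is small.* Let $\delta=\chi^d/n$, which is exponentially small. Write
$$k(x,y)=\prod_j\kappa(x_j,y_j)=e^{u(x)+u(y)-|x-y|^2/\lambda},$$
where $u$ is the self-potential of $(TP)^{\otimes d}$.

Decompose $\alpha=T\mu=\frac1n\sum_i\alpha_i$ and $\beta=T\nu=\frac1n\sum_i\beta_i$ by rows. The pairs $(\alpha_i,\beta_i)$ are i.i.d., and both components have mean $(TP)^{\otimes d}$. The expected integral of $k$ against components from different rows is 1. For components from the same row it is at most $\chi^d$, because the coordinate covariance is $q^2a^2/4$ times $1$, $p$ or $p^2$. By (F1) and Jensen's inequality,
$$\mathbb E\Lambda_\lambda(\alpha)\ge2\,\mathbb E\!\int u\,d\alpha-\delta,\qquad \mathbb E\Lambda_\lambda(\beta)\ge2\,\mathbb E\!\int u\,d\beta-\delta .\tag{11}$$

For the cross term, put $F(x)=\int k(x,y)\,d\beta(y)$ and $G(y)=\int k(x,y)\,d\alpha(x)$. By symmetry, $\mathbb E\int|F-1|\,d\alpha=\mathbb E\int|F-1|\,d\alpha_1$. In this expression, the first row's summand of $F-1$ contributes at most $(\chi^d+1)/n$. The other summands are centered, mutually independent, and independent of $\alpha_1$. Their sum has integrated second moment at most $\chi^d/n$. Hence
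$$\mathbb E\int|F-1|\,d\alpha\le3\sqrt\delta,\qquad\text{and likewise}\qquad\mathbb E\int|G-1|\,d\beta\le3\sqrt\delta .$$

Write the optimal potentials for $(\alpha,\beta)$ as $u+f$ and $u+g$. By (F2), potentials oscillate by at most $d/\lambda$ on the cube, and $0\le\Lambda_\lambda\le d/\lambda$. After a constant shift, we thus have $|f|,|g|\le4d/\lambda$ there. Since $e^z\ge1+z$,
$$1=\iint e^{f(x)+g(y)}k\,d\alpha\,d\beta\ge\int(1+f)F\,d\alpha+\int gG\,d\beta .$$
Consequently,
$$\int f\,d\alpha+\int g\,d\beta\le\int(1+f)(1-F)\,d\alpha+\int g(1-G)\,d\beta .$$
The left side is $\Lambda_\lambda(\alpha,\beta)-\int u\,d\alpha-\int u\,d\beta$. With (11), this gives $\mathbb ES=O(d\sqrt\delta)$. Some table therefore has $V_\sigma+S$ exponentially small. ∎

For $q=1$, Theorems 1 and 2 show that the critical variance for (1) is exactly $\lambda/4$. For $q<1$ and the value $\lambda=130$ used in [1], the critical variance lies between $32.5/q^2$ and $33/q^2$.

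### B. Ablation of the Three Terms

**Proposition 3.** Let $q\le1/2$, $0<a\le1/6$ and $\sigma=\sqrt\lambda/q$. As $d\to\infty$, there are three examples with $\mathrm{Err}\ge a^2d$ that obey the following upper bounds, up to $o(1)$. The third requires $\lambda$ to be large in terms of $q$ and $a$.

| Example | $\mathrm{Fit}/d$ | $V_\sigma/d$ | $\sigma\sqrt{S/d}$ |
|---|---|---|---|
| (i) | $4qa^2$ | $0$ | $0$ |
| (ii) | $0$ | $4qa^2$ | $0$ |
| (iii) | $0$ | $0$ | $9qa^2$ |

Thus each term of (2) can be tight on its own, up to an absolute constant.

*Proof.* Let $s$ be a uniform sign and $c_s=\frac12+sa$. Let $\hat s$ be a posterior draw of $s$ given $(M,M\odot X)$. Replacing $s$ by $\hat s$ preserves the joint law with the observations. In each example, $\hat s=s$ with probability tending to 1. The sign can also be recovered from $X+\sigma\xi$ by averaging the entries.

(i) Take $X=c_s\mathbf 1$ and $\bar X=c_{-\hat s}\mathbf 1$. Then $\nu=\mu$, $\mathrm{Fit}\le4qa^2d$, and $\mathrm{Err}/d\to4(1-q)a^2$.

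(ii) Given $s$, let the entries independently equal $c_{-s}$ with probability $q/(1+q)$, and $c_s$ otherwise. Their conditional variance is at most $4qa^2$. Keep the observed entries and fill the others with $c_{-\hat s}$. Given $\hat s$, the output entries independently equal $c_{\hat s}$ with probability $q/(1+q)$, so $\nu=\mu$. Also $\mathrm{Err}/d\to4a^2(1-q)/(1+q)$.

(iii) Take $X=c_s\mathbf 1$. Keep the observed entries and fill the others with $\frac12-\hat sa\frac{1+q}{1-q}$. Then $\mathrm{Err}/d\to4a^2/(1-q)$. The output law is $\frac12\sum_sP_s^{\otimes d}$, where $P_s$ has mean $c_s$ and variance $4qa^2/(1-q)$. Coupling components with equal signs and using (F3), we get
$$S\le\lambda\log2+\frac d2\sum_sS_\lambda(T\delta_{c_s},TP_s).$$

Consider two finitely supported scalar laws with equal means and variances $w_1,w_2$. Expanding mutual information to second order around the independent coupling gives
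$$\Lambda_\lambda=\frac{w_1+w_2}\lambda-\frac{2w_1w_2}{\lambda^2}+O(\lambda^{-3}),$$
so $\lambda S_\lambda\to(w_1-w_2)^2$ as $\lambda\to\infty$. For $T\delta_{c_s}$ and $TP_s$, the variances differ by $4q^2a^2/(1-q)\le8q^2a^2$. This gives the last entry of the table. ∎

### C. Comparison with the Bayes Imputer

One might hope to replace $V_\sigma$ by the error of the best imputer. This is impossible even when both losses vanish.

**Proposition 4.** Let $q<1$ and $\varepsilon>0$. For all large $d$, there are a law $\mu$ and an imputer with $\mathrm{Fit}=0$, $\nu=\mu$ and $\mathrm{Err}\ge(1-q-\varepsilon)d$, although another imputer has $\mathrm{Err}\le\varepsilon d$.

*Proof.* Each entry stores a bit $b$ and a label $(t,w)\in\mathbb N\times\{0,1\}^d$. Encode this information injectively as a number in $[0,1]$ within a small distance $\delta$ of $b$.

If nothing is observed, the imputer outputs the row whose entries all have bit 0 and label $(0,\mathbf 0)$. Otherwise, it reads the label $(t,w)$ of the first observed entry with the largest $t$. It sets $w'_j$ to the stored bit if entry $j$ is observed, and to $1-w_j$ if it is missing. It then fills each missing entry $j$ with bit $w'_j$ and label $(t+1,w')$.

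Repeated masking and imputation defines a Markov chain on a countable set. From every state, the chain jumps to one fixed row with probability at least $(1-q)^d$. It therefore has a stationary law $\mu$, for which $\nu=\mu$.

After any step that fills an entry, the filled entries are exactly those with the largest $t$, and their label lists the true bits of the row. View $X\sim\mu$ as the result of a previous step. With probability $1-(1-q(1-q))^d$, an entry filled in that step is now observed, so $w$ is the true bit string. On this event, our imputer errs by at least $1-2\delta$ on every missing entry, while filling in $w_j$ errs by at most $\delta$. Take $\delta$ small and $d$ large. ∎

## VII. Conclusion

Together with a good fit on the observed entries, a small MS divergence certifies accurate imputation in every dimension, provided that the data can be denoised at a variance slightly above $\lambda/(4q^2)$. Denoisability at any variance below $\lambda/(4q^2)$ does not suffice. The entropic parameter and the missing rate thus set the resolution at which the loss can be trusted.

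Our results concern the population loss and independent masks with a common rate, and we have not optimized the constants. For $q<1$, the exact critical variance between the bounds of Theorems 1 and 2 remains open.
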